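# A One-Potential Proof of the Regret Bound for Random Feature-Based Online Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—BestOMKL, due to Hong and Chae, learns a convex combination of random feature models from streaming data. Its regret bound was obtained by analyzing the model parameters and the combination weights separately, the latter through Hoeffding's lemma. In this paper, we derive the same bound, with the same constants and for all step sizes, from one Taylor expansion of one nonnegative function. The proof needs no auxiliary lemma and no probability. We also examine a bound on the weight gradient, which the original proof uses but the wording of its assumptions omits. Without it the explicit inequality is false, although the conditional $\mathcal O(\sqrt T)$ rate remains true.

**Index Terms**—Multiple kernel learning, online learning, potential function, random features, regret analysis.

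## I. INTRODUCTION

Random features [1] replace a kernel expansion by a linear model of fixed dimension, which makes kernel methods usable on data streams. When several kernels are available, a learner must also decide how to weight them. Raker [2] treats each kernel as an expert and competes with the best single one. Hong and Chae [3] proposed BestOMKL in order to compete with the best convex combination. Their main theorem bounds its regret by four explicit terms plus a cumulative gradient mismatch. The regret is therefore $\mathcal O(\sqrt T)$ whenever the mismatch is.

**Our contributions:** We give a short proof of that theorem. If the weights are written in logarithmic coordinates, one round of BestOMKL moves all of its variables along a straight segment. We follow a single potential along this segment. Its initial slope controls the regret of the round, and its curvature is bounded term by term. The argument applies to every comparator and does not use boundedness of the loss. The potential method is classical, and Section III credits the ideas we borrow. Separately, we determine which parts of the theorem depend on bounding the weight gradient.

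Section II fixes the algorithm and the assumptions, and Section III discusses earlier proofs. Section IV-A contains the theorem and its entire proof. Section IV-B treats the weight gradient, with proofs in the appendices. Section V concludes.

*Notations:* We write $[m]=\{1,\dots,m\}$, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Sums over $t$ run over the rounds $[T]$, and sums over $i$ or $j$ run over the kernels $[n]$.

## II. PROBLEM STATEMENT

Kernel $i$ has a random Fourier feature map $\mathbf z_i:\mathbb R^d\to\mathbb R^s$ with $\|\mathbf z_i(\mathbf x)\|=1$. We fix these maps and the data $(\mathbf x_t,y_t)$, $t\in[T]$. For parameters $\mathbf w=(\mathbf w_1,\dots,\mathbf w_n)\in\mathbb R^{ns}$ and weights $\mathbf q\in\Delta_n$, the loss in round $t$ is

$$\ell_t(\mathbf w,\mathbf q)=\mathcal L\Big(\sum_i q_i\,\mathbf w_i^\top\mathbf z_i(\mathbf x_t),\,y_t\Big).$$

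BestOMKL starts from $\hat{\mathbf w}_1=\mathbf 0$ and $\boldsymbol\theta_1=\mathbf 0\in\mathbb R^n$. In round $t$ it plays $\hat{\mathbf w}_t$ with the weights $\hat q_{t,i}=e^{\theta_{t,i}}/\sum_j e^{\theta_{t,j}}$. It then computes

$$\mathbf a_t=\nabla_{\mathbf w}\ell_t(\hat{\mathbf w}_t,\hat{\mathbf q}_t),\qquad \mathbf b_t=\nabla_{\mathbf q}\ell_t(\hat{\mathbf w}_t,\hat{\mathbf q}_t)$$

and, with step sizes $\eta_l,\eta_g>0$, updates

$$\hat{\mathbf w}_{t+1}=\hat{\mathbf w}_t-\eta_l\mathbf a_t,\qquad \boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta_g\mathbf b_t. \tag{1}$$

These are the group-OGD and gradient-Exp steps of [3]. The time index in [3, eq. (26)] is off by one. We follow the indexing analyzed in [3, eqs. (48), (55)].

For a comparator $(\mathbf w_\star,\mathbf q_\star)\in\mathbb R^{ns}\times\Delta_n$, the regret and the gradient mismatch are

$$\mathrm{regret}_T=\sum_t\big[\ell_t(\hat{\mathbf w}_t,\hat{\mathbf q}_t)-\ell_t(\mathbf w_\star,\mathbf q_\star)\big],$$

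$$\zeta_t=\big(\nabla_{\mathbf w}\ell_t(\hat{\mathbf w}_t,\mathbf q_\star)-\mathbf a_t\big)^\top(\hat{\mathbf w}_t-\mathbf w_\star). \tag{2}$$

In [3] the comparator minimizes $\sum_t\ell_t$. Here it may be arbitrary.

**Assumption 1.** Each $\ell_t$ is differentiable, convex in $\mathbf w$ for fixed $\mathbf q$, and convex in $\mathbf q$ for fixed $\mathbf w$.

**Assumption 2.** $\|\mathbf w_\star\|^2\le C$.

**Assumption 3.** For all $t$, (a) $\|\mathbf a_t\|^2\le L$ and (b) $\|\mathbf b_t\|_\infty^2\le L$.

All of these are used in [3]. Part (b) is its eq. (46), which is attributed there to Assumption 3 although the wording of that assumption displays only part (a). Section IV-B shows that no proof of the explicit bound can simply drop (b). The further requirement in [3] that the loss lie in $[0,1]$ is not needed for Theorem 1.

## III. LIMITATION OF THE EXISTING PROOFS

The proof in [3] rests on two lemmas, established in two appendices (eqs. (41)–(68)). The lemma for the weights bounds a ratio of normalizing constants from both sides. It introduces a random kernel index, applies Hoeffding's lemma and Jensen's inequality, and passes from the vertices of the simplex to mixtures. The lemma for the parameters is a second telescoping argument, on squared distances.

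One could replace these lemmas by general theorems on mirror descent. This moves the work into Bregman divergences or convex conjugates, together with the strong convexity of the entropy, that is, Pinsker's inequality. We know of no other proof written for this theorem. A later article by Hong [4] studies the same biconvex problem, but we have not been able to consult its analysis.

Our proof is an instance of the potential method, and its ingredients have the following sources.

- Up to an additive constant, our potential is a squared distance plus a relative entropy. Distance potentials of this kind are surveyed by Bansal and Gupta [5].
- Second-order expansion of a potential in the cumulative gradient appears in Cesa-Bianchi and Lugosi [6] and in Abernethy, Lee, Sinha and Tewari [7]. These are the closest general arguments.
- Interpolation between rounds is used by Kwon and Mertikopoulos [8], following Sorin.
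- Differentiating a log-sum of exponentials twice is also how the usual proof of Hoeffding's lemma begins.

The saving comes from how these are combined. The comparator is placed inside the potential, so comparing with it reduces to nonnegativity, with no duality step. The potential is differentiated in $\boldsymbol\theta$ rather than $\mathbf q$, so its curvature is bounded without Hoeffding's or Pinsker's inequality. Both updates lie on one segment, so one expansion and one telescoping sum suffice.

## IV. MAIN RESULTS

### A. Regret Analysis

**Theorem 1:** Under Assumption 1, for every comparator and all $\eta_l,\eta_g>0$,

$$\mathrm{regret}_T\le\frac{\|\mathbf w_\star\|^2}{2\eta_l}+\frac{\log n}{\eta_g}+\frac12\sum_t\big(\eta_l\|\mathbf a_t\|^2+\eta_g\|\mathbf b_t\|_\infty^2\big)+\sum_t\zeta_t. \tag{3}$$

In particular, Assumptions 1–3 give the bound of [3, Theorem 1]:

$$\mathrm{regret}_T\le\frac{C}{2\eta_l}+\frac{\eta_lTL}{2}+\frac{\log n}{\eta_g}+\frac{\eta_gTL}{2}+\sum_t\zeta_t. \tag{4}$$

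If moreover $\eta_l,\eta_g=\Theta(1/\sqrt T)$ and $\sum_t\zeta_t\le\mathcal O(\sqrt T)$, then $\mathrm{regret}_T\le\mathcal O(\sqrt T)$.

*Proof:* Define

$$\Phi(\mathbf w,\boldsymbol\theta)=\frac{\|\mathbf w-\mathbf w_\star\|^2}{2\eta_l}+\frac1{\eta_g}\Big(\log\sum_i e^{\theta_i}-\mathbf q_\star^\top\boldsymbol\theta\Big).$$

We have $\Phi\ge0$, because $\log\sum_ie^{\theta_i}\ge\max_i\theta_i\ge\mathbf q_\star^\top\boldsymbol\theta$. Fix a round $t$, and follow $\Phi$ along the update (1) by setting

$$\varphi(\lambda)=\Phi(\hat{\mathbf w}_t-\lambda\eta_l\mathbf a_t,\ \boldsymbol\theta_t-\lambda\eta_g\mathbf b_t),\qquad Z(\lambda)=\sum_ie^{\theta_{t,i}-\lambda\eta_gb_{t,i}}.$$

Term by term, $Z'(0)/Z(0)=-\eta_g\mathbf b_t^\top\hat{\mathbf q}_t$ and $Z''\le\eta_g^2\|\mathbf b_t\|_\infty^2Z$. Therefore

$$-\varphi'(0)=\mathbf a_t^\top(\hat{\mathbf w}_t-\mathbf w_\star)+\mathbf b_t^\top(\hat{\mathbf q}_t-\mathbf q_\star), \tag{5}$$

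$$\varphi''=\eta_l\|\mathbf a_t\|^2+\frac1{\eta_g}\Big[\frac{Z''}{Z}-\Big(\frac{Z'}{Z}\Big)^2\Big]\le\eta_l\|\mathbf a_t\|^2+\eta_g\|\mathbf b_t\|_\infty^2. \tag{6}$$

Now add and subtract $\ell_t(\hat{\mathbf w}_t,\mathbf q_\star)$ to get

$$\begin{aligned}
\ell_t(\hat{\mathbf w}_t,\hat{\mathbf q}_t)-\ell_t(\mathbf w_\star,\mathbf q_\star)
&\overset{(a)}{\le}\mathbf b_t^\top(\hat{\mathbf q}_t-\mathbf q_\star)+\nabla_{\mathbf w}\ell_t(\hat{\mathbf w}_t,\mathbf q_\star)^\top(\hat{\mathbf w}_t-\mathbf w_\star)\\
&\overset{(b)}{=}\zeta_t-\varphi'(0)\\
&\overset{(c)}{\le}\zeta_t+\Phi(\hat{\mathbf w}_t,\boldsymbol\theta_t)-\Phi(\hat{\mathbf w}_{t+1},\boldsymbol\theta_{t+1})+\tfrac12\max_{[0,1]}\varphi''.
\end{aligned} \tag{7}$$

Here (a) is convexity in each variable, (b) follows from (2) and (5), and (c) is Taylor's formula $\varphi(1)=\varphi(0)+\varphi'(0)+\frac12\varphi''(\xi)$ for some $\xi\in(0,1)$.

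Sum (7) over $t$ and use (6). Since $\Phi\ge0$, the potential terms total at most $\Phi(\mathbf 0,\mathbf 0)=\|\mathbf w_\star\|^2/(2\eta_l)+(\log n)/\eta_g$. This proves (3), and the other claims follow by substitution. ∎

### B. The Role of the Weight Gradient

Nothing in this subsection is needed for Theorem 1. We ask whether Assumption 3(b) could be replaced by the requirement in [3] that the loss lie in $[0,1]$.

Suppose first that this requirement is imposed for all $\mathbf w$. A bounded convex function on $\mathbb R$ is constant, so each $\mathcal L(\cdot,y_t)$ is constant. Then $\mathbf b_t=\mathbf 0$, and Theorem 1 applies as it stands. The nontrivial reading bounds the loss on mixtures of the learned models:

$$0\le\ell_t(\hat{\mathbf w}_t,\mathbf q)\le1\qquad\text{for all }t\in[T],\ \mathbf q\in\Delta_n. \tag{8}$$

Under this reading, the explicit inequality needs Assumption 3(b), but the rate does not.

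**Proposition 1:** There is an instance with $n=2$, $T=6$ and an optimal comparator that satisfies Assumptions 1, 2, 3(a) and (8), and violates (4).

*Proof:* See Appendix A. ∎

**Proposition 2:** Fix $n$, $C$ and $L$. Under Assumptions 1, 2, 3(a) and (8), step sizes $\eta_l,\eta_g=\Theta(1/\sqrt T)$ give

$$\mathrm{regret}_T\le\mathcal O(\sqrt T)+\sum_t\zeta_t.$$

*Proof:* See Appendix B. ∎

## V. CONCLUSIONS

The regret bound of BestOMKL follows from the slope and curvature of one potential along one segment per round. The proof retains the constants of Hong and Chae, holds for every comparator, and gives the data-dependent form (3). The bound on the weight gradient cannot be dropped from the explicit inequality, but it can be dropped from the rate. As in [3], sublinear regret remains conditional on $\sum_t\zeta_t\le\mathcal O(\sqrt T)$, and we make no claim about when that condition holds.

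## APPENDIX A: PROOF OF PROPOSITION 1

Take $n=s=d=2$, so that $\mathbf z_i(\mathbf x)=(\sin\mathbf v_i^\top\mathbf x,\cos\mathbf v_i^\top\mathbf x)$. Let $\mathbf v_1,\mathbf v_2$ be linearly independent, as holds almost surely for Gaussian kernels. With $\mathbf e=(1,0)$, we can choose inputs such that $\mathbf z_i(\mathbf x_t)=\pm\mathbf e$ with any prescribed signs. Using the labels $2,2,1,1,2,2$, we arrange that $y_t\mathbf z_i(\mathbf x_t)=c_{t,i}\mathbf e$, with $\mathbf c_t$ as in the table below.

For $\varepsilon>0$, let

$$\mathcal L(\hat y,y)=h(\varepsilon y\hat y),\qquad h(v)=\tfrac12-v+\big(\max\{v-\tfrac14,0\}\big)^2 .$$

The function $h$ is convex, differentiable and nonnegative. Since $h(v)\ge\frac12-v$ and $\sum_t\mathbf c_t=\mathbf 0$, every comparator has total loss at least $3$. Hence $\mathbf w_\star=\mathbf 0$, $\mathbf q_\star=(\frac12,\frac12)$ is optimal, and we may take $C=1$.

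Set $\eta_l=1/(16\varepsilon^2)$ and $\eta_g=1/\varepsilon$, and write $\hat{\mathbf w}_{t,i}=u_{t,i}\mathbf e/(16\varepsilon)$. As long as $|c_{t,i}u_{t,i}|\le4$ for both $i$, the argument of $h$ lies in $[-\frac14,\frac14]$ for every mixture. Then (8) holds, $h'=-1$, and

$$\mathbf a_{t,i}=-\varepsilon\hat q_{t,i}c_{t,i}\mathbf e,\qquad b_{t,i}=-\frac{c_{t,i}u_{t,i}}{16},\qquad u_{t+1,i}=u_{t,i}+\hat q_{t,i}c_{t,i}.$$

With $p=1/(1+e^{-1/(4\varepsilon)})\in(\frac12,1)$, the run is as follows.

| $t$ | $\mathbf c_t$ | $\mathbf u_t$ | $\hat{\mathbf q}_t$ | $-16\,\mathbf b_t$ |
|---|---|---|---|---|
| 1 | $(2,2)$ | $(0,0)$ | $(\frac12,\frac12)$ | $(0,0)$ |
| 2 | $(2,2)$ | $(1,1)$ | $(\frac12,\frac12)$ | $(2,2)$ |
| 3 | $(1,-1)$ | $(2,2)$ | $(\frac12,\frac12)$ | $(2,-2)$ |
| 4 | $(-1,1)$ | $(\frac52,\frac32)$ | $(p,1-p)$ | $(-\frac52,\frac32)$ |
| 5 | $(-2,-2)$ | $(\frac52-p,\frac52-p)$ | $(\frac12,\frac12)$ | $(2p-5,2p-5)$ |
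| 6 | $(-2,-2)$ | $(\frac32-p,\frac32-p)$ | $(\frac12,\frac12)$ | $(2p-3,2p-3)$ |

The last column confirms that $|c_{t,i}u_{t,i}|\le4$ throughout. Assumption 3(a) holds with $L=2\varepsilon^2$. From the table,

$$\mathrm{regret}_6=\sum_t\mathbf b_t^\top\hat{\mathbf q}_t=\frac9{32},\qquad \sum_t\zeta_t=\sum_t\mathbf b_t^\top(\mathbf q_\star-\hat{\mathbf q}_t)=\frac{2-4p}{16}.$$

The right side of (4) equals

$$8\varepsilon^2+\frac38+\varepsilon\log2+6\varepsilon+\frac{2-4p}{16}.$$

As $\varepsilon\to0$, we have $p\to1$, and this tends to $\frac14<\frac9{32}$. So (4) fails for all small $\varepsilon$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

We keep (7) and change only the curvature estimate. Put

$$r_{t,i}=1+\mathbf b_t^\top\hat{\mathbf q}_t-b_{t,i}.$$

Let $\mathbf e_i$ be the $i$-th vertex of $\Delta_n$. By convexity and (8),

$$r_{t,i}\ge1+\ell_t(\hat{\mathbf w}_t,\hat{\mathbf q}_t)-\ell_t(\hat{\mathbf w}_t,\mathbf e_i)\ge0.$$

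Also $\sum_i\hat q_{t,i}r_{t,i}=1$, so $\hat q_{t,i}r_{t,i}\le1$ for each $i$. Likelihood ratios have the same two properties, and the way we use them resembles the analysis of Soft-Bayes [9].

Let $g_t$ be the derivative of $\mathcal L(\cdot,y_t)$ at the prediction of round $t$. The features have unit norm, so $L\ge\|\mathbf a_t\|^2=g_t^2\|\hat{\mathbf q}_t\|^2\ge g_t^2/n$. By (1), $\|\hat{\mathbf w}_t\|\le\eta_lT\sqrt L$. Hence $\|\mathbf b_t\|_\infty\le|g_t|\,\|\hat{\mathbf w}_t\|\le\sqrt n\,L\eta_lT$, and

$$\eta_gr_{t,i}\le K:=\eta_g\big(1+2\sqrt n\,L\eta_lT\big)=\mathcal O(1).$$

Define $Y_t(\lambda)=\sum_i\hat q_{t,i}e^{\lambda\eta_gr_{t,i}}$. On $[0,1]$,

$$Y_t\ge1,\qquad Y_t'\le\eta_ge^K,\qquad Y_t''\le\eta_g^2e^K\sum_ir_{t,i}.$$

The functions $\log Y_t$ and $\log Z$ differ by an affine function of $\lambda$. The computation in (6) therefore gives, on $[0,1]$,

$$\varphi''\le\eta_lL+\frac{Y_t''}{\eta_gY_t}\le\eta_lL+\eta_ge^K\sum_ir_{t,i}. \tag{9}$$

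Next, $\hat q_{t,i}$ is proportional to $\exp(\eta_g\sum_{\tau<t}r_{\tau,i})$, and $Y_t(1)\le1+\eta_ge^K$. Thus

$$\sum_i\exp\Big(\eta_g\sum_tr_{t,i}\Big)=n\prod_tY_t(1)\le n\exp(\eta_ge^KT).$$

It follows that $\eta_g\sum_tr_{t,i}\le\log n+\eta_ge^KT$ for every $i$. Summing (7) with the estimate (9) now yields

$$\mathrm{regret}_T\le\frac C{2\eta_l}+\frac{\eta_lTL}2+\frac{\log n}{\eta_g}+\frac{ne^K}2\big(\log n+\eta_ge^KT\big)+\sum_t\zeta_t.$$

Every term except the last is $\mathcal O(\sqrt T)$. ∎
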